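\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}

\title{Limits of subsystem decomposition for control systems with shared inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For dynamical systems without inputs, Schlosser and Korda showed that the region of attraction, the maximum positively invariant set and the global attractor can be glued exactly from the corresponding sets of subsystems. In this paper, we study how far this extends when $m$ subsystems share $q$ control inputs and one glues the sets of all groups of $k$ subsystems. On a fixed finite horizon, with fixed bounds on the speed and the Lipschitz constant, we measure the error by how much the constraints must be relaxed. For $k$ large in terms of $q$, the worst-case error for the region of attraction, over all $m$ and all dimensions, has exact order $(q/k)^2$ for linear systems with convex constraints and exact order $q/\log k$ for control-affine systems. If only $m$ groups may be used, then in the linear case a fixed small error $\varepsilon$ requires groups of $m^{1-\Theta(\sqrt{\varepsilon}/q)}$ subsystems in the worst case, and this size suffices. On an infinite horizon the decomposition can fail completely. We construct linear single-input systems, made of weakly unstable oscillators and a fuel tank, for which gluing all groups of a small constant fraction of the subsystems returns almost the whole constraint set, while the maximum controlled invariant set has exponentially small relative volume.
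\end{abstract}

\textbf{Keywords:} decomposition, sparsity, shared control, region of attraction, controlled invariant set, Helly's theorem, Riesz products

\section{Introduction}

The cost of general-purpose methods for computing regions of attraction (ROA), invariant sets and global attractors (GA) grows quickly with the state dimension. Schlosser and Korda~\cite{SK} avoid this growth for systems that are covered by small subsystems, that is, by sets of states whose dynamics involve no other state. If the constraints are compatible with the covering, a point belongs to the set of interest exactly when each of its projections belongs to the corresponding set of the subsystem~\cite[Theorem~2]{SK}. The most favourable case is a \emph{cherry}, in which one root drives many leaves. It splits into one small problem per leaf. Their paper names the controlled ROA and the maximum controlled invariant (MCI) set as a direction for future work.

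With inputs, the glued set is still an outer approximation. It is in general not exact, because different subsystems may need different signals from an input that they share. The natural remedy is to merge the subsystems into groups of $k$, solve the problem for each group, and glue the results. The question is how large $k$ must be, and in particular whether it can be chosen independently of the number $m$ of subsystems.

Our results are the following, where $q$ is the number of shared inputs. In (i)--(iii), the horizon and the bounds on the speed and the Lipschitz constant are fixed.
(i) For linear systems with convex constraints, every point of the glued ROA is feasible up to a constraint violation $O((q/k)^2)$, whatever $m$ and the dimensions are (Theorem~\ref{thm:upper}). Networks of double integrators attain this order (Theorem~\ref{thm:lower}).
(ii) In the same class we obtain matching bounds on the number of groups of a given size that are needed. With at most $m$ groups, the worst-case group size for a fixed small error $\varepsilon$ is $m^{1-\Theta(\sqrt\varepsilon/q)}$ (Corollary~\ref{cor:size}).
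(iii) For control-affine systems the exact worst-case order is $q/\log k$. It is attained by polynomial cherries of unrestricted degree (Theorem~\ref{thm:nonlinear}).
(iv) For the MCI set and the controlled analogue of the GA, even a linear system with one input can require groups of size proportional to $m$ before the glued set excludes any substantial part of the constraint set (Theorem~\ref{thm:infinite}). The instability in this example is exponentially weak in $m$.

Informally, a shared input separates three problems that behave identically in~\cite{SK}. The finite-horizon problem still decomposes approximately, and the two infinite-horizon problems do not.

The closest earlier work besides~\cite{SK} is by Chen et al.~\cite{Chen}. They prove an exact decomposition for intersections of targets when no control is shared, and record that it is not available with shared controls. The defect is known as the leaking corner problem, and corrections to it are developed in~\cite{Lee,He}. Overlapping decompositions for controlled invariant sets are studied in~\cite{DL}. We are not aware of earlier upper or lower bounds in terms of the group size. Helly's theorem is an established tool for discarding constraints in convex design problems~\cite{CC}. Its dimension-free version~\cite{ABMT,Ivanov}, applied to controls in $L^2$, would give the order $k^{-1/2}$ in~(i). Our proofs also draw on Veliov's second-order approximation by step controls~\cite{Veliov}, fooling functions for quadrature~\cite{Novak}, the entropy of Lipschitz functions~\cite{KT}, Riesz products~\cite{Zygmund} and the Salem--Zygmund estimate for random trigonometric sums~\cite{SZ}. We prove the versions that we need.

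\subsection{Applications}

An input is shared as soon as the root of a cherry is actuated. An example is the Dubins car, whose turn rate affects both position coordinates~\cite{Chen}. Many subsystems with few shared inputs arise when one signal is broadcast to a population of devices, or when one actuator must control many vibration modes. The example in Section~\ref{sec:infinite} is of the last kind.

\section{Notation}

We write $[m]=\{1,\ldots,m\}$ and $x_I=\Pi_I(x)=(x_i)_{i\in I}$. The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix norm. Distances, diameters, Lipschitz constants and the Hausdorff distance $\dist(K_1,K_2)$ refer to this norm. Lebesgue measure is $\lambda$, and logarithms are natural.

We use two classical results. \emph{Helly's theorem} states that finitely many convex subsets of $\R^d$ have a common point if every $d+1$ or fewer of them do. \emph{Hoeffding's inequality}~\cite{Hoeffding} concerns a sum of $m$ independent random variables, each with values in an interval of length $\ell$. It states that the sum exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/(m\ell^2))$, and likewise for the lower tail.

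\section{Subsystem decomposition with shared inputs}

We consider a control-affine system
\begin{equation}\label{eq:sys}
\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U\subset[-1,1]^{n_u},
\end{equation}
with locally Lipschitz $f$ and $g$. A control is a measurable function with values in $U$.

\paragraph*{Blocks and groups}
As in~\cite{SK}, a set $I\subset[n]$ induces a subsystem if $F_I$ depends on the state only through $x_I$. We fix subsystems $I_1,\ldots,I_m$ that cover $[n]$ and call them \emph{blocks}. They may overlap. Block $j$ has a nonempty compact constraint set $X_j$ and a nonempty compact target $X_{j,\mathrm T}\subset X_j$. The constraint set of the whole system is
\[
X=\{x\in\R^n: x_{I_j}\in X_j\text{ for all }j\in[m]\}.
\]
We split the input as $u=(u^0,u^1,\ldots,u^m)\in U=U_0\times U_1\times\cdots\times U_m$, with nonempty compact convex factors. The part $u^0\in\R^q$, $q\ge1$, is \emph{shared}. The part $u^j$, which may be absent, is \emph{private} to block $j$, meaning that it does not appear in $F_{I_i}$ for $i\ne j$.

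Intersections of subsystems are subsystems. Hence, given an initial state and a control, the solutions of the blocks agree on overlaps and form the solution of~\eqref{eq:sys}.

A \emph{group} is a set $J\subset[m]$. It defines the subsystem $I_J=\bigcup_{j\in J}I_j$, which carries the constraints and targets of the blocks in $J$.

\begin{definition}[Sets of interest]
The ROA $R$ for the horizon $T>0$ is the set of initial states for which some control gives
\begin{equation}\label{eq:feasible}
x_{I_j}(t)\in X_j\ \text{ for }t\in[0,T],\qquad x_{I_j}(T)\in X_{j,\mathrm T}
\end{equation}
for all $j\in[m]$. The MCI set $M$ is the set of initial states for which some control keeps $x(t)$ in $X$ for all $t\ge0$. The set $\A$ consists of the values $x(0)$ of controlled trajectories that lie in $X$ for all $t\in\R$. The corresponding sets of a group $J$ are $R_J$, $M_J$ and $\A_J$.
\end{definition}

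Without inputs, $\A$ is the GA in the form used in the proof of~\cite[Theorem~2]{SK}.

\begin{definition}[Glued sets]
For a family $\J$ of groups let
\[
R(\J):=\{x\in X: x_{I_J}\in R_J\text{ for all }J\in\J\}.
\]
We write $R^{(k)}$ when $\J$ consists of all groups of at most $k$ blocks. The sets $M^{(k)}$ and $\A^{(k)}$ are defined in the same way.
\end{definition}

A control that serves a group serves each of its subsets. Thus $R^{(1)}\supset R^{(2)}\supset\cdots\supset R^{(m)}=R$, and similarly for $M$ and $\A$. By~\cite{SK}, all these inclusions are equalities in the absence of inputs.

\begin{example}
Let $\dot x_1=\dot x_2=u\in[-1,1]$, with $X_j=[-1,1]$, $X_{j,\mathrm T}=\{0\}$ and $T=1$. Then $R^{(1)}$ is the square $[-1,1]^2$, whereas $R$ is its diagonal.
\end{example}

\paragraph*{Measuring the error}
The ROA may be empty or very thin, so we primarily use a backward error.

\begin{definition}[Gluing error]
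Let $R[\varepsilon]$ be the set of initial states for which some control satisfies~\eqref{eq:feasible} for all $j$ after $X_j$ and $X_{j,\mathrm T}$ are replaced by their closed $\varepsilon$-neighbourhoods. For $S\subset X$ we set $\err(S):=\inf\{\varepsilon\ge0: S\subset R[\varepsilon]\}$.
\end{definition}

\begin{definition}[Classes of systems]
The system is \emph{$(L,V)$-bounded} if, for all $j\in[m]$ and $u\in[-1,1]^{n_u}$, the map $F_{I_j}(\cdot,u)$ is $L$-Lipschitz and bounded by $V$ on the closed $1$-neighbourhood of $X_j$. It is \emph{linear-convex} if $F(x,u)=Ax+Bu+a$ and all $X_j$ and $X_{j,\mathrm T}$ are convex. It has \emph{margin} $\rho>0$ if there is a controlled trajectory $x^*$ such that $x^*(t)+e$ satisfies~\eqref{eq:feasible} for all $j$ and all $e\in\R^n$ with $\|e\|\le\rho$.
\end{definition}

\section{Decomposition of the region of attraction}

\subsection{Linear systems}

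The first theorem shows that a group size independent of $m$ and $n$ suffices.

\begin{theorem}\label{thm:upper}
Let the system be linear-convex and $(L,V)$-bounded. For $k>q$ put
\[
\varepsilon_k:=8LVT^2e^{LT}\,(q/k)^2 .
\]
\begin{enumerate}
\item We have $R\subset R^{(k)}\subset R[\varepsilon_k]$.
\item For every integer $K$ with $k\le K\le m$ there is a family $\J$ of at most $(9m/K)^k$ groups, each of at most $K$ blocks, with $R\subset R(\J)\subset R^{(k)}$.
\item If the system has margin $\rho$, then
\[
\dist(R^{(k)},R)\le\operatorname{diam}(X)\,\frac{\varepsilon_k}{\rho},\qquad
\lambda(R)\ge\Big(1-\frac{n\varepsilon_k}{\rho}\Big)\lambda(R^{(k)}).
\]
\end{enumerate}
\end{theorem}

To apply Helly's theorem we pass to step controls. Averaging a control over each cell of a grid gives only first order. Averaging with overlapping weights gives second order, in the spirit of~\cite{Veliov}, and respects all convex state constraints at once.

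\begin{lemma}\label{lem:step}
Let $x$ solve $\dot x=Ax+Bu+a$ on $[0,T]$ for a control $u$, with $\|A\|\le L$ and $\|\dot x\|\le V$. Let $N\ge1$ and $h=T/N$. There is a control $\bar u$, constant on each cell $[(l-1)h,lh)$, whose solution $\bar x$ with $\bar x(0)=x(0)$ satisfies
\[
\dist\big(\bar x(t),\operatorname{conv}x([0,T])\big)\le 2LVe^{LT}h^2,\qquad
\|\bar x(T)-x(T)\|\le 2LVe^{LT}h^2
\]
for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=\lfloor(k-1)/q\rfloor\ge1$. Then $qN+1\le k\le 2qN$, so $2LVe^{LT}(T/N)^2\le\varepsilon_k$. We identify the shared step controls with $U_0^N\subset\R^{qN}$.

Fix $x_0\in R^{(k)}$. Let $C_j\subset U_0^N$ consist of the shared step controls for which some private control makes block $j$, started at $\Pi_{I_j}(x_0)$, satisfy~\eqref{eq:feasible} up to $\varepsilon_k$. The set $C_j$ is convex, because the solution is affine in the control and all constraints are convex.

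If $|J|\le k$, the subsystem $I_J$ has a trajectory from $\Pi_{I_J}(x_0)$ that satisfies~\eqref{eq:feasible} for all $j\in J$. Its speed is at most $V$ and its system matrix has norm at most $L$. By Lemma~\ref{lem:step} and convexity of the $X_j$, the shared part of $\bar u$ lies in $\bigcap_{j\in J}C_j$. Helly's theorem now gives a point of $\bigcap_{j=1}^mC_j$. Together with the associated private controls, it shows that $x_0\in R[\varepsilon_k]$.

For the second statement, partition $[m]$ into $G=\lceil m/\lfloor K/k\rfloor\rceil$ parts of size at most $K/k$. Then $k\le G\le 3mk/K$. Let $\J$ consist of all unions of $k$ parts. Every group of at most $k$ blocks lies in such a union, and $|\J|=\binom Gk\le(eG/k)^k\le(9m/K)^k$.

For the third statement we may assume $\varepsilon_k>0$. Put $\theta=\varepsilon_k/(\varepsilon_k+\rho)$, and let $x(\cdot)$ be a trajectory that is feasible up to $\varepsilon_k$. Write $x_{I_j}(t)=p+e$ with $p\in X_j$ and $\|e\|\le\varepsilon_k$. Then
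\[
(1-\theta)x_{I_j}(t)+\theta x^*_{I_j}(t)=(1-\theta)p+\theta\big(x^*_{I_j}(t)+\rho e/\varepsilon_k\big)\in X_j,
\]
and the same argument applies to the targets. Hence $(1-\theta)R^{(k)}+\theta x^*(0)\subset R$. Both estimates follow, since $\theta\le\varepsilon_k/\rho$ and $(1-\theta)^n\ge1-n\theta$.
\end{proof}

\subsection{Optimality for linear systems}

Neither the order $(q/k)^2$ nor the form of the bound on the number of groups can be improved, even if the groups are chosen with full knowledge of the system.

\begin{theorem}\label{thm:lower}
Let $m>6q$. There is a $(1,4)$-bounded linear-convex system with $T=1$, margin $1$, box constraints, $m$ disjoint planar blocks and $q$ shared inputs that has the following property. Let $q\le k<m/6$, and let $\J$ be a family of groups of at most $K$ blocks each. If
\[
K\le k\qquad\text{or}\qquad|\J|<\Big(\frac{m}{33K}\Big)^{k+1},
\]
then
\[
\err(R(\J))\ge\frac1{384}\Big(\frac qk\Big)^2,\qquad
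\dist(R(\J),R)\ge\frac1{768}\Big(\frac qk\Big)^2 .
\]
\end{theorem}

In the proof, many blocks each bound a path from below near one instant, and one block bounds its integral from above. A small group sees too few instants to detect the conflict, just as a quadrature rule misses a function that vanishes at its nodes.

\begin{proof}
\emph{The system.} Let $U=[-1,1]^q$. There is one \emph{budget block}
\[
\dot p_0=v_0,\qquad\dot v_0=\frac1q\sum_{i=1}^qu_i,
\]
with constraint set $[-2,2]^2$ and target $[-2,0]\times[-2,2]$. The other $m-1$ blocks are distributed as evenly as possible among the inputs. A block attached to input $i$ has the dynamics
\[
\dot p=v+u_i,\qquad\dot v=1,
\]
and $[0,4]\times[-2,2]$ is both its constraint set and its target. The system is $(1,4)$-bounded. The control $u=0$, with initial values $(-1,0)$ for the budget block and $(2,0)$ for the others, shows that it has margin $1$. We write $z_i(t)=\int_0^tu_i$.

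\emph{The initial state.} Put
\[
\kappa=\frac{q^2}{96k^2},\qquad N=\Big\lceil\frac{5k}q\Big\rceil,\qquad r=\Big\lfloor\frac{m-1}{qN}\Big\rfloor,\qquad\tau_l=\frac{l-1/2}N\quad(l\in[N]).
\]
Since $qN\le6k<m$, we have $r\ge1$ and $m\le qN(r+1)\le12kr$. Among the blocks attached to input $i$, choose $N$ disjoint pools of $r$ blocks, labelled $(i,l)$ for $l\in[N]$. In each pool, declare one block \emph{active}, uniformly and independently at random. A group of at most $K$ blocks contains more than $k$ active blocks with probability at most
\[
\binom K{k+1}r^{-(k+1)}\le\Big(\frac{eK}{(k+1)r}\Big)^{k+1}\le\Big(\frac{33K}m\Big)^{k+1}.
\]
Under either hypothesis we can therefore fix the active blocks so that each $J\in\J$ contains at most $k$ of them.

Define $x_0\in X$ as follows. The budget block starts at $(\kappa,0)$. The active block of pool $(i,l)$ starts at $(\tau_l^2/2,-\tau_l)$. All remaining blocks start at $(2,0)$, and they satisfy their constraints under every control. For the active block of pool $(i,l)$ and for the budget block we get
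\begin{equation}\label{eq:pp}
p(t)=z_i(t)+\tfrac12(t-\tau_l)^2,\qquad p_0(1)=\kappa+\frac1q\sum_{i=1}^q\int_0^1z_i(t)\,dt .
\end{equation}
The only constraints that a control can violate are $p(t)\ge0$ for the active blocks and $p_0(1)\le0$.

\emph{Every group accepts $x_0$.} Let $J\in\J$ contain $k_i$ active blocks attached to input $i$, so that $\sum_ik_i\le k$. Let $E_i$ consist of their instants $\tau_l$ together with $0$ and $1$. The path
\[
z_i(t)=-\tfrac12\dist(t,E_i)^2
\]
starts at $0$ and is $1$-Lipschitz, so it comes from a control. By~\eqref{eq:pp}, $p\ge0$ for the active blocks in $J$. A gap of length $d$ between consecutive points of $E_i$ contributes $-d^3/24$ to $\int_0^1z_i$. Applying Jensen's inequality twice, and then $k\ge q$, gives
\[
\frac1q\sum_i\int_0^1z_i\le-\frac1q\sum_i\frac1{24(k_i+1)^2}\le-\frac1{24(k/q+1)^2}\le-\kappa .
\]
Thus $p_0(1)\le0$, and $x_0\in R(\J)$.

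\emph{The whole system rejects $x_0$.} Suppose that $x_0\in R[\varepsilon]$. Each $t\in[0,1]$ is within $1/(2N)$ of some $\tau_l$. Hence~\eqref{eq:pp} gives $z_i(t)\ge-\varepsilon-1/(8N^2)\ge-\varepsilon-\kappa/2$ for all $i$ and $t$. It follows that $\varepsilon\ge p_0(1)\ge\kappa/2-\varepsilon$, that is, $\varepsilon\ge\kappa/4$. This is the first bound.

Finally, $\|e^{At}\|\le2$ on $[0,1]$. So $x\in R$ implies $x_0\in R[2\|x-x_0\|]$, and therefore $\dist(x_0,R)\ge\kappa/8$.
\end{proof}

\begin{remark}
Every subsystem of this example is a union of blocks and of single velocity states. The latter satisfy their constraints along every trajectory from $x_0$. Allowing subsystems that are not groups therefore does not help.
\end{remark}

Without inputs, $m$ groups of one block each give an exact answer. The next result describes the cost of keeping that number of subproblems.

\begin{corollary}\label{cor:size}
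Fix $q$ and $0<\varepsilon\le1/400$. Consider all $(1,4)$-bounded linear-convex systems with $T=1$, $m$ blocks and $q$ shared inputs. Let $K(m)$ be the least $K$ such that each of them has a family $\J$ of at most $m$ groups of at most $K$ blocks with $\err(R(\J))\le\varepsilon$. For all sufficiently large $m$,
\[
\tfrac1{33}\,m^{1-20\sqrt\varepsilon/q}\le K(m)\le10\,m^{1-\sqrt\varepsilon/(11q)} .
\]
\end{corollary}

\begin{proof}
For the upper bound take $k=\lceil10q/\sqrt\varepsilon\rceil\le11q/\sqrt\varepsilon$ and $K=\lceil9m^{1-1/k}\rceil$ in Theorem~\ref{thm:upper}. Then $\varepsilon_k=32e(q/k)^2\le\varepsilon$ and $(9m/K)^k\le m$, and $k\le K\le m$ for large $m$.

For the lower bound take $k=\lfloor q/(20\sqrt\varepsilon)\rfloor\ge q$. Then $(q/k)^2/384>\varepsilon$, so Theorem~\ref{thm:lower} forces $m\ge(m/(33K(m)))^{k+1}$. The claim follows from $1/(k+1)\le20\sqrt\varepsilon/q$.
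\end{proof}

\subsection{Nonlinear systems}

For nonlinear systems a group size independent of $m$ still suffices, but it is exponential in $q/\varepsilon$.

\begin{theorem}\label{thm:nonlinear}
Let $N\ge1$ be an integer.
\begin{enumerate}
\item Let the system be $(L,V)$-bounded, and suppose that
\[
\varepsilon:=2VT(1+LT)e^{LT}/N<1.
\]
Then $R^{(k)}\subset R[\varepsilon]$ for all $k\ge3^{qN}$.
\item There is a $(3,5)$-bounded polynomial cherry with $T=1$, box constraints, scalar leaves and $q$ inputs that act only on the root, such that $\err(R^{(k)})\ge1/(64N)$ for all $k<e^{qN/8}$. Its degree and its number of leaves depend on $q$ and $N$.
\end{enumerate}
In particular, over all $(3,5)$-bounded systems with $T=1$, the worst-case value of $\err(R^{(k)})$ is $\Theta(q/\log k)$ once $(\log k)/q$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
For the first statement let $h=T/N$. Classify the shared controls $u^0$ by the integers $\lfloor z_i(lh)/h\rfloor$, for $i\in[q]$ and $0\le l\le N$, where $z(t)=\int_0^tu^0$. For each $i$ these integers start at $0$ and change by at most $1$ per step, so there are at most $3^{qN}$ classes. Choose a representative of each. If $\bar u^0$ represents $u^0$, then $\Delta(t):=\int_0^t(\bar u^0-u^0)$ has norm at most $h$ at the grid points, and hence at most $2h$ everywhere.

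Suppose that $(u^0,u^j)$ gives a feasible trajectory $x$ of block $j$. Let $\bar x$ be the trajectory for $(\bar u^0,u^j)$ from the same point. Let $G$ consist of the columns of $g_{I_j}$ that multiply $u^0$. For $\|w\|\le1$, the vector $G(x)w$ is half the difference of the values of $F_{I_j}$ at the inputs $(\pm w,0,\ldots,0)$. Thus $G$ is bounded by $V$ and $L$-Lipschitz on $X_j$. Integration by parts gives
\[
\Big\|\int_0^tG(x(s))\dot\Delta(s)\,ds\Big\|\le2h(V+LVT).
\]
As long as $\|\bar x-x\|\le1$, we therefore have
\[
\|\bar x(t)-x(t)\|\le2hV(1+LT)+L\int_0^t\|\bar x-x\| .
\]
Since $\varepsilon<1$, Gronwall's inequality shows that $\bar x$ exists on $[0,T]$ and satisfies $\|\bar x-x\|\le\varepsilon$.

Now let $x_0\notin R[\varepsilon]$. For each representative there is a block that no private control makes feasible up to $\varepsilon$. Let $J$ contain one such block per representative, so that $|J|\le3^{qN}$. If a control were feasible for $J$, its representative would be feasible up to $\varepsilon$ for every block of $J$, which is impossible. Hence $x_0\notin R^{(k)}$.

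For the second statement let $h=1/N$ and $\delta=h/64$. Let $Z$ be the compact set of $1$-Lipschitz paths $z:[0,1]\to\R^q$ with $z(0)=0$. Let $\Gamma\subset Z$ be a finite $\delta$-net in the uniform norm. Extend each $\gamma\in\Gamma$ by constants outside $[0,1]$ and put
\[
d_\gamma(\theta,z)=\frac1q\sum_{i=1}^q|z_i-\gamma_i(\theta)| .
\]
This function is $2$-Lipschitz, and it is at most $4$ on $[-3,3]^{q+1}$. Mollification followed by polynomial approximation in $C^1$ gives a polynomial $P_\gamma$ that is $3$-Lipschitz and within $\delta$ of $d_\gamma$ on this cube. Consider
\[
\dot\theta=1,\qquad\dot z=u\in[-1,1]^q,\qquad\dot y_\gamma=P_\gamma(\theta,z)\quad(\gamma\in\Gamma).
\]
The blocks are $(\theta,z,y_\gamma)$, with constraint set $[-2,2]^{q+2}$ and the additional terminal condition $y_\gamma\ge3\delta$. Start at the origin. Then the state constraints hold under every control. Every control produces a path $z$ within $\delta$ of some $\gamma$, and then $y_\gamma(1)\le2\delta$. So the origin is not in $R[\varepsilon']$ for any $\varepsilon'<\delta$.

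It remains to serve any $k<e^{qN/8}$ leaves. Let $\phi_l$ be the tent function on $[(l-1)h,lh]$ with slopes $\pm1$, whose integral is $h^2/4$. Take $z_i=\sum_ls_{il}\phi_l$ with independent uniform signs $s_{il}$. For given $\gamma$, $i$ and $l$, the triangle inequality shows that at least one choice of $s_{il}$ makes the integral of $|z_i-\gamma_i|$ over cell $l$ at least $h^2/4$. By Hoeffding's inequality this occurs for at least $qN/4$ pairs $(i,l)$, except with probability at most $e^{-qN/8}$. Some choice of signs therefore achieves it for all $k$ leaves. For each of them,
\[
y_\gamma(1)\ge\frac1q\cdot\frac{qN}4\cdot\frac{h^2}4-\delta=3\delta .
\]
Hence the origin lies in $R^{(k)}$.
\end{proof}

\section{The maximum controlled invariant set and the global attractor}\label{sec:infinite}

We now show that no bound independent of $m$ survives on an infinite horizon. Consider $m$ oscillators driven by one actuator with a finite supply of fuel:
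\begin{equation}\label{eq:osc}
\dot z=-\beta u,\qquad\dot y_j=(\sigma+\ii\omega_j)y_j+u\quad(j\in[m]),\qquad u\in[-\sigma,1].
\end{equation}
Here $y_j\in\C\cong\R^2$ and $\beta,\sigma,\omega_j\in(0,1]$. The blocks are $(z,y_j)$, and
\[
X=[0,1]\times\{y\in\C^m:|y_j|\le1\text{ for all }j\}.
\]
In this section distances refer to the norm $\max(|z|,|y_1|,\ldots,|y_m|)$, which is within a factor $\sqrt2$ of the real maximum norm.

The system is linear-convex and $(2,5)$-bounded, and it has an equilibrium in the interior of $X\times U$. It is controllable when the $\omega_j$ are distinct. In the coordinates $z$ and $y_j+z/\beta$, it is a cherry that is actuated only at its root $z$. Since $[0,1]\times\{0\}\subset M$, every point of $X$ is within distance $1$ of $M$. The error in the next theorem is therefore almost the largest possible.

\begin{theorem}\label{thm:infinite}
For every $\delta\in(0,1)$ there are $c,c'>0$ and $m_0$ such that the following holds for all $m\ge m_0$, with $k=\lfloor cm\rfloor$ and $\beta=\delta/12$.
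\begin{enumerate}
\item There are $\sigma$ and distinct $\omega_1,\ldots,\omega_m$ for which $\lambda(M)\le e^{-c'm}\lambda(X)$ and
\[
\lambda\big(\{x\in M^{(k)}:\dist(x,M)\ge1-\delta\}\big)\ge(1-\delta)\lambda(X).
\]
\item There is a second choice of $\sigma$ and $\omega_1,\ldots,\omega_m$ whose MCI set $M'$ satisfies $\lambda(M')\ge(1-\delta)\lambda(X)$, although for all groups with $|J|\le k$,
\[
\dist(M_J,M_J')\le\delta,\qquad\lambda(M_J\,\triangle\,M'_J)\le\delta\,\lambda(\Pi_{I_J}X).
\]
\item Both statements also hold with $\A$ in place of $M$.
\end{enumerate}
\end{theorem}

The second statement shows that the failure is not specific to the gluing formula. No rule can approximate $M$ if it is given only $\delta$-accurate versions of the sets $M_J$ with $|J|\le k$.

We choose frequencies of which any $k$ behave as if they were independent, while all of them have a common period that is short relative to $e^m$. The first property lets a bounded amount of fuel stop any $k$ oscillators. The second prevents this for all $m$. The frequencies come from a greedy choice of Gilbert--Varshamov type.

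\begin{lemma}\label{lem:freq}
Let $2\le k\le m$ and $N=\lfloor(11m/k)^k\rfloor$. There are $n_1,\ldots,n_m\in[N]$ such that $\sum_ja_jn_j\ne0$ for every nonzero $a\in\{0,\pm1,\pm2\}^m$ with at most $k$ nonzero entries. In particular, the $n_j$ are distinct.
\end{lemma}

\begin{proof}
Choose the $n_j$ successively. It suffices that neither $n_j$ nor $2n_j$ equals a sum $\sum_{i<j}a_in_i$ with at most $k-1$ nonzero coefficients from $\{\pm1,\pm2\}$. The number of excluded values is at most
\[
2\sum_{i=0}^{k-1}\binom mi4^i\le\frac12\Big(\frac{4em}k\Big)^k<N .\qedhere
\]
\end{proof}

With these integers and an integer $Q\ge3$, we set
\begin{equation}\label{eq:param}
\omega_j=n_j/N,\qquad\tau=2\pi N,\qquad\sigma=1/(Q^2\tau).
\end{equation}
The next lemma uses a Riesz product as the control.

\begin{lemma}\label{lem:riesz}
Let $\beta\le1/3$ and
\[
Y:=[3\beta,1]\times\{y\in\C^m:|y_j|\le1-3/Q\text{ for all }j\}.
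\]
For the parameters~\eqref{eq:param} we have $Y\subset M^{(k)}$.
\end{lemma}

\begin{proof}
Let $(z(0),y(0))\in Y$ and $|J|\le k$. The function
\[
P(t)=\prod_{j\in J}\Big(1-\re\big(y_j(0)e^{\ii\omega_jt}\big)\Big)
\]
has period $\tau$ and satisfies $0\le P\le2^k\le N$. Expanding the product gives the frequencies $\sum_{j\in J}b_j\omega_j$ with $b\in\{0,\pm1\}^J$. They are pairwise distinct by Lemma~\ref{lem:freq}. Consequently,
\begin{equation}\label{eq:coeff}
\frac1\tau\int_0^\tau P(t)\,dt=1,\qquad\frac1\tau\int_0^\tau P(t)e^{-\ii\omega_jt}\,dt=-\frac{y_j(0)}2\quad(j\in J).
\end{equation}
Let $u(t)=\frac2{Q\tau}e^{\sigma t}P(t)$ on $[0,Q\tau]$ and $u(t)=0$ afterwards. On this interval $e^{\sigma t}\le e^{1/Q}$. Hence $0\le u\le1$ and $\int u\le2e^{1/Q}\le3$, so $z$ stays in $[0,1]$.

For $j\in J$ and $t\le Q\tau$ we have $y_j(t)=e^{(\sigma+\ii\omega_j)t}w_j(t)$, where
\[
w_j(t)=y_j(0)+\frac2{Q\tau}\int_0^tP(s)e^{-\ii\omega_js}\,ds .
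\]
By~\eqref{eq:coeff}, $w_j(l\tau)=(1-l/Q)y_j(0)$ for $l=0,\ldots,Q$, and $w_j$ moves by at most $2/Q$ within one period. Thus $|y_j(t)|\le e^{1/Q}(1-1/Q)\le1$ on $[0,Q\tau]$. From time $Q\tau$ on, $y_j=0$.
\end{proof}

The MCI set of the whole system is bounded through a trigonometric sum.

\begin{lemma}\label{lem:outer}
Let $\beta\le1/2$. For $\xi\in\C^m$ put $H(\xi)=\sup_{t\in\R}\big|\re\sum_j\xi_je^{\ii\omega_jt}\big|$. Every $(z,y)\in M$ satisfies
\[
\re\sum_j\overline{\xi_j}\,y_j\le2H(\xi)/\beta .
\]
\end{lemma}

\begin{proof}
Let $u$ keep the trajectory from $(z,y)$ in $X$. Since $y_j(t)$ is bounded and $\sigma>0$, variation of constants gives
\[
y_j=-\int_0^\infty e^{-(\sigma+\ii\omega_j)t}u(t)\,dt .
\]
The left-hand side of the claim is therefore at most $H(\xi)\int_0^\infty e^{-\sigma t}|u(t)|\,dt$. The constraint on the fuel gives $W(t):=\int_0^tu\le1/\beta$, and $u\ge-\sigma$ gives $|u|\le u+2\sigma$. Hence
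\[
\int_0^\infty e^{-\sigma t}|u(t)|\,dt\le\sigma\int_0^\infty e^{-\sigma t}W(t)\,dt+2\le\frac1\beta+2\le\frac2\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Put $\eta=\delta/2$, $s=\beta\eta^2/4$ and $Q=\lceil24m/\delta\rceil$. Choose $c\in(0,1)$ with $c\log(11/c)\le s^2/4$, and let $m$ be large enough that $k\ge2$. We use the parameters~\eqref{eq:param}. The function $x\log(11/x)$ increases on $(0,1]$, so
\begin{equation}\label{eq:N}
\log N\le k\log(11m/k)\le s^2m/4 .
\end{equation}
By Lemma~\ref{lem:riesz}, $Y\subset M^{(k)}$. Moreover,
\begin{equation}\label{eq:Y}
\frac{\lambda(Y)}{\lambda(X)}=(1-3\beta)\Big(1-\frac3Q\Big)^{2m}\ge1-3\beta-\frac{6m}Q\ge1-\frac\delta2 .
\end{equation}

Let $x=(z,y)$ be uniformly distributed on $X$, and let $S=\{j:|y_j|\ge1-\eta\}$. The indices belong to $S$ independently, each with probability $\eta(2-\eta)\ge3\eta/2$. By Hoeffding's inequality,
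\[
\Pr(|S|<\eta m)\le e^{-\eta^2m/2}.
\]
Define $\xi_j=y_j/|y_j|$ for $j\in S$ and $\xi_j=0$ otherwise. For fixed $t$, the variables $\re(\xi_je^{\ii\omega_jt})$ are independent, lie in $[-1,1]$, and have mean zero by rotational symmetry. Their sum exceeds $sm$ in absolute value with probability at most $2e^{-s^2m/2}$. As a function of $t$, the sum is $m$-Lipschitz and has period $2\pi N$. One period is covered by a grid of spacing at most $s$ with at most $8N/s$ points. With~\eqref{eq:N}, a union bound gives
\[
\Pr\big(H(\xi)>2sm\big)\le\frac{16N}s\,e^{-s^2m/2}\le\frac{16}s\,e^{-s^2m/4}.
\]

Suppose that $|S|\ge\eta m$ and $H(\xi)\le2sm$. Let $(z',y')\in M$ be at distance $d$ from $x$. By Lemma~\ref{lem:outer},
\[
(1-\eta)|S|\le\re\sum_j\overline{\xi_j}\,y_j\le d\,|S|+\frac{4sm}\beta=d\,|S|+\eta^2m\le(d+\eta)|S| .
\]
So $d\ge1-\delta$. We have shown that
\[
\Pr\big(\dist(x,M)<1-\delta\big)\le e^{-\eta^2m/2}+\frac{16}s\,e^{-s^2m/4}.
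\]
For $c'=s^2/8$ and large $m$, the right-hand side is at most $\min(e^{-c'm},\delta/2)$. Together with~\eqref{eq:Y}, this proves the first statement.

For the second statement, apply Lemmas~\ref{lem:freq} and~\ref{lem:riesz} with $m$ in place of $k$ and the same $\beta$ and $Q$. This gives $Y\subset M'$. For $|J|\le k$, both $M_J$ and $M'_J$ lie between $\Pi_{I_J}Y$ and $\Pi_{I_J}X$. These two sets have Hausdorff distance at most $\max(3\beta,3/Q)\le\delta$, and the ratio of their volumes is at least $1-\delta/2$ as in~\eqref{eq:Y}.

For the third statement, take $u=0$ for $t<0$. In backward time $z$ is then constant and each $|y_j|$ decreases. Hence $\A=M$ and $\A_J=M_J$ for both systems and all groups.
\end{proof}

\begin{remark}\label{rem:limits}
The rate $\sigma$ in~\eqref{eq:param} is exponentially small in $m$. It is also the distance from the equilibrium input $u=0$ to the boundary of $U$. Theorem~\ref{thm:infinite} makes no claim about classes in which either quantity is bounded below independently of $m$.
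\end{remark}

\section{Consequences for sparse semidefinite approximations}

Assume that $f$ and $g$ are polynomial and that the sets $X_j$, $X_{j,\mathrm T}$ and $U_j$ are basic semialgebraic, each with a ball constraint in its description. For each group $J$, the sum-of-squares hierarchy of Henrion and Korda gives sets $S_J^l\supset R_J$ with $\lambda(S_J^l\setminus R_J)\to0$ as $l\to\infty$~\cite[Theorem~6]{HK}. Gluing them over all groups with $|J|\le k$ gives sets $S^l\subset X$ that contain $R^{(k)}$. By~\cite[Theorem~3]{SK}, $\lambda(S^l\setminus R^{(k)})\to0$.

For an $(L,V)$-bounded linear-convex system and $k>q$, Theorem~\ref{thm:upper} then gives
\[
S^l\supset R,\qquad\lambda\big(S^l\setminus R[\varepsilon_k]\big)\to0 .
\]
Each multiplier involves only time and the states and inputs of $k$ blocks.

Conversely, any outer approximations of the sets $R_J$ glue to a superset of $R(\J)$, and the same holds for $M$ and $\A$. Our lower bounds therefore apply at every relaxation order and to every solver that returns outer approximations for the groups. They concern decomposition into subsystems and do not assert that the underlying problems are computationally hard.

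\section{Conclusion}

We have quantified what remains of the decomposition of~\cite{SK} when subsystems share inputs. On a fixed horizon and for bounded data, groups of a size independent of the network suffice. For small $\varepsilon$, the worst-case size is $\Theta(q/\sqrt\varepsilon)$ for linear-convex systems and $\exp(\Theta(q/\varepsilon))$ for control-affine systems. Already in the linear case, bounded group size cannot in general be combined with a linear number of groups. On an infinite horizon, one shared input to a linear system can force groups that contain a constant fraction of all states.

Two questions remain open. The first is whether an infinite-horizon bound independent of $m$ holds for linear blocks of bounded dimension when $X\times U$ contains a ball of fixed radius around an equilibrium; see Remark~\ref{rem:limits}. The second is the sharp finite-horizon order for polynomial blocks of bounded degree and dimension, which the example in Theorem~\ref{thm:nonlinear} does not settle.

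\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $t_l=lh$. Let $\nu_0$ and $\nu_N$ be the Dirac measures at $0$ and $T$. For $0<l<N$, let $\nu_l$ be the uniform probability measure on $[t_l-h/2,t_l+h/2]$. Put $\Phi_l(s)=\nu_l((s,T])$ for $s\in[0,T]$. Since $\nu_l$ has mean $t_l$, Fubini's theorem gives
\[
\int_0^T\Phi_l=t_l,\qquad\xi_l:=\int x\,d\nu_l=x(0)+\int_0^T\Phi_l\,\dot x .
\]
For $l\in[N]$, the function $w_l=(\Phi_l-\Phi_{l-1})/h$ is a probability density supported in $[t_{l-1}-h/2,t_l+h/2]\cap[0,T]$. On the cell $[t_{l-1},t_l)$ define
\[
\bar u=\int_0^Tw_l\,u,\qquad\zeta=\int_0^Tw_l\,x .
\]
By convexity, $\bar u$ takes values in $U$. Let $\xi$ be the piecewise linear function with $\xi(t_l)=\xi_l$. Then
\[
\xi(0)=x(0),\qquad\xi(T)=x(T),\qquad\xi(t)\in\operatorname{conv}x([0,T]),
\]
and on cell $l$ we have $\dot\xi=\int_0^Tw_l\,\dot x=A\zeta+B\bar u+a$. It remains to compare $\bar x$ with $\xi$.

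Let $D(t)=\int_0^t(\xi-\zeta)$. For $l\in[N]$,
\[
\int_0^{t_l}\xi=\frac h2x(0)+\int_{h/2}^{t_l-h/2}x+\frac h2\xi_l,\qquad\int_0^{t_l}\zeta=\int_0^T\Phi_l\,x .
\]
Since $\Phi_l=1$ on $[0,t_l-h/2)$, the interior contributions cancel:
\[
D(t_l)=\Big(\frac h2x(0)-\int_0^{h/2}x\Big)+\Big(\frac h2\xi_l-\int_{t_l-h/2}^T\Phi_l\,x\Big).
\]
The first bracket has norm at most $Vh^2/8$. Because $\int_{t_l-h/2}^T\Phi_l=h/2$, the second bracket is $h/2$ times the difference of two weighted averages of $x$ over one interval of length at most $h$. Its norm is thus at most $Vh^2/2$.

Within a cell, $\xi(t)$ and $\zeta(t)$ are weighted averages of $x$ over one interval of length at most $2h$, so $\|\dot D\|\le2Vh$. Every $t$ is within $h/2$ of a grid point, and $D(0)=0$. Hence $\|D(t)\|\le2Vh^2$ on $[0,T]$.

Finally,
\[
\bar x(t)-\xi(t)=\int_0^tA(\bar x-\xi)+AD(t),
\]
and Gronwall's inequality gives $\|\bar x(t)-\xi(t)\|\le2LVe^{LT}h^2$.
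\end{proof}

\end{document}
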